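# What cross-learning is worth: minimax regret with correlated contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-learning gives contextual bandit algorithms with regret $\widetilde O(\sqrt{KT})$, but its main applications require the context to be independent of the environment. We determine what is lost without this assumption.

With ordinary bandit feedback and an oblivious adversary, the minimax regret against monotone policies is $\sqrt{KT}\,e^{\Theta(\sqrt{\log K})}$ when the horizon and the number of contexts are large enough polynomials in $K$. For first-price auctions with win/loss feedback and arbitrary values and competing bids, the minimax regret against Lipschitz bidding policies is $T^{2/3}e^{\Theta(\sqrt{\log T})}$. The known $\widetilde O(T^{3/4})$ bound is therefore polynomially loose, yet $\widetilde O(T^{2/3})$ is impossible. For sleeping bandits the loss is much larger: correlation between availabilities and losses forces regret $K^{1-o(1)}\sqrt T$, even when the rounds are i.i.d.

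## 1 Introduction

In the cross-learning model of Balseiro et al. (2019), playing an action reveals its loss in every context. Schneider and Zimmert (2023) proved that this feedback allows regret $\widetilde O(\sqrt{KT})$ with $K$ actions, adversarial losses, and i.i.d. contexts from an unknown distribution. They deduced nearly optimal bounds for bidding in first-price auctions and for sleeping bandits.

Both deductions use independence. A bidder can compute what her bid would have earned at another value only if the competing bid would have stayed the same. This fails when an item that is valuable to her is also valuable to her competitors. Likewise, the set of available servers may say something about the load on each of them. In such cases the learner is left with ordinary bandit feedback.

Competing with all policies then costs a power of the number of contexts. However, the optimal policies in these applications have structure: they are monotone in auctions and are rankings in sleeping bandits. EXP4 (Auer et al., 2002) competes with either class at regret $\widetilde O(K\sqrt T)$. We ask whether the extra factor $\sqrt K$ is necessary.

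For monotone policies, the right factor is neither polynomial nor polylogarithmic. Theorem 1 gives a polynomial-time algorithm with regret $\sqrt{KT}\,e^{O(\sqrt{\log(KCT)})}$ for arbitrary losses and arbitrary sequences over $C$ contexts. Theorem 2 gives a lower bound of $\sqrt{KT}\,e^{\Omega(\sqrt{\log K})}$. It holds even for i.i.d. contexts from a known distribution, so it isolates the effect of removing cross-learning.

**Techniques.** The two bounds come from the same doubling recursion. Our algorithm grows one successful trial into a solution on larger and larger sets of contexts. Enlarging the scale by a factor $r$ only doubles the waiting time, and the overhead $r^{O(1)}$ is paid only once. Our lower bound uses short-lived imitations of the optimal policy to force this doubling. Balancing $r$ against $2^{\log_r K}$ gives $e^{\Theta(\sqrt{\log K})}$.

### 1.1 Applications

**Learning to bid in first-price auctions.** With win/loss feedback and independent i.i.d. values, the optimal regret is $\widetilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003; Balseiro et al., 2019; Schneider and Zimmert, 2023). Han et al. (2020) allow arbitrary values and competing bids. They obtain $\widetilde O(\sqrt T)$ against Lipschitz policies when the competing bid is revealed.

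With win/loss feedback, discretizing values and bids gives $\widetilde O(T^{3/4})$. Cesa-Bianchi et al. (2017) obtain this rate for bandits with one-dimensional Lipschitz policies and note the absence of a matching lower bound. Their faster rates, like those of Eldowa and Gaillard (2026), use richer feedback. Corollary 1 determines the rate for auctions.

**Sleeping bandits.** Kleinberg et al. (2010) prove an $\Omega(K\sqrt T)$ lower bound using availabilities that change adversarially over time. Theorem 3 shows that correlation alone causes almost all of this difficulty.

| Problem | With cross-learning | Without: earlier bounds | Without: this paper |
|---|---|---|---|
| Monotone policies | $\widetilde\Theta(\sqrt{KT})$ | $\Omega(\sqrt{KT})$, $\widetilde O(K\sqrt T)$ | $\sqrt{KT}\,e^{\Theta(\sqrt{\log K})}$ |
| First-price auctions | $\widetilde\Theta(T^{2/3})$ | $\Omega(T^{2/3})$, $\widetilde O(T^{3/4})$ | $T^{2/3}e^{\Theta(\sqrt{\log T})}$ |
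| Sleeping bandits, i.i.d. rounds | $\widetilde\Theta(\sqrt{KT})$ | $\Omega(\sqrt{KT})$, $\widetilde O(K\sqrt T)$ | $K^{1-o(1)}\sqrt T$ |

*Table 1. The first row assumes $C\ge K$, $T\ge K^2$ and $CT\le K^{O(1)}$. The last assumes $T\ge K^2$.*

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. An oblivious adversary fixes contexts $c_t\in[C]$ and losses $\ell_t\in[0,1]^K$ for $t\in[T]$. The learner knows $K$, $C$ and $T$. In round $t$ it sees $c_t$, plays $A_t\in[K]$, and observes only $\ell_t(A_t)$. For $\pi:[C]\to[K]$, define
$$
\operatorname{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\pi(c_t))\big),\qquad V(\pi)=\sum_{c<C}|\pi(c+1)-\pi(c)|.
$$
We call $V(\pi)$ the variation of $\pi$. Every monotone policy has $V(\pi)\le K$.

We write $\operatorname{hel}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, its square root is a metric, and $\mathrm{TV}^2\le\operatorname{hel}\le\mathrm{KL}$.

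### 2.1 Challenges to extending existing algorithms

Take $C=K$. EXP4 pays for $K$ actions and for a class of log-size $\Theta(K)$. In effect it learns all $K^2$ context-action pairs, whereas regret near $\sqrt{KT}$ allows only about $K$ pairs to be tested accurately.

Among $K$ random pairs, about one lies on the optimal policy. The learner must recover the rest by searching near this pair. Many other pairs may look equally good, and they may stop being good just as the learner is ready to use them.

### 2.2 Our techniques

**Recovering a small fraction of the advantage.** A *challenger* is a bandit algorithm that also receives a baseline action $\bar a_t$ before each round. Its *gain* is $\sum_t(\ell_t(\bar a_t)-\ell_t(A_t))$. The *advantage* of $\pi$ is $G(\pi)=\sum_t(\ell_t(\bar a_t)-\ell_t(\pi(c_t)))$.

**Lemma 1.** *Let $T\ge2$, $\gamma\in(0,1)$ and $E\ge0$. Suppose a challenger has expected gain at least $\gamma G(\pi)-E$ on every fixed sequence of at most $T$ triples $(c_t,\bar a_t,\ell_t)$. Then $N=\lceil\gamma^{-1}\ln T\rceil$ copies can be combined, without knowing $\pi$, into an algorithm with $\operatorname{Reg}(\pi)\le N+N^2E$.*

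Each copy improves on the previous one, as in online boosting (Beygelzimer et al., 2015; Brukhim and Hazan, 2021). Zhang (2026) also exploits an oblivious adversary through subroutines that improve on a main learner, there to bound switching regret.

**Paying for search with gains.** Every successful trial earns a definite gain, which pays for further search nearby. A misleading success therefore pays for the search that it causes. The resulting growth resembles long-range first-passage percolation at its critical exponent (Hallatschek and Fisher, 2014; Chatterjee and Dey, 2016), although we use no result from that theory.

**Hiding a policy among imitations.** In our hard instance, every band of actions contains a good policy at all times. Halfway through, all but one of these policies are redrawn. The first half says nothing about which band will persist, and the learner cannot afford to study them all. It therefore starts the second half almost from scratch. We apply this construction recursively inside each band.

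## 3 Main result and analysis

### 3.1 The algorithm

We may assume $2\le K\le T$. Set
$$
D=\max\big\{4,\big\lceil\sqrt{\log_2(KCT)}\big\rceil\big\},\qquad r=2^D,\qquad H=\lceil\log_rK\rceil,\qquad B=r^{14}.
$$
Then $r^D\ge KCT$, $1\le H\le D$ and $D^2\le r$. An *$r$-adic interval* is a set $\{ir^e+1,\dots,(i+1)r^e\}\subseteq[r^D]$. We describe a challenger, which numbers its own rounds $1,2,\dots$.

**Guesses.** The challenger draws three objects independently and uniformly:

- a rate $\eta\in\{\eta_0r^{-i}:0\le i\le D\}$, where $\eta_0=\sqrt{K/T}/16$;
- an epoch length in $\{r^0,\dots,r^D\}$;
- a *profile*, consisting of integers $0\le\lambda_0\le\dots\le\lambda_H=D$ and $0\le\mu_0\le\dots\le\mu_H=D$.

There are at most $\binom{H+D}{H}^2\le r^4$ profiles.

**Segments and regions.** Time is cut into epochs of the chosen length. A *block* is an $r$-adic interval of contexts of length $r^{\lambda_0}$. The rounds of one epoch whose contexts lie in one block form a *segment*, provided there are any. A segment *starts* at its first round.

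A *level-$j$ region* is specified by $r$-adic intervals $I$ and $J$ of lengths $r^{\lambda_j}$ and $r^{\mu_j}$. It consists of the segments whose block lies in $I$ and which start in $J$. Regions are nested, and there is just one at level $H$. Let $u_j(\sigma)$ denote the level-$j$ region containing a segment $\sigma$.

**Probes.** A probe tests one action $a$ throughout one segment. It begins with $x=2\eta$. In each round of the segment it does the following:

1. With probability $x$, play $a$ and set $y=-\ell_t(a)$. Otherwise play $\bar a_t$ and set $y=x\ell_t(\bar a_t)/(1-x)$.
2. Update $x\leftarrow\max\{2\eta,\ x+\eta y+8\eta^2\}$.

If $x$ reaches $1/2$, the probe *hits* and follows the baseline for the rest of the segment. Hits are reported after the epoch ends, one at a time, in the order in which their segments started.

**Searches.** The following recursive procedure decides what to probe.

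> **Algorithm 1: $\mathrm{Search}(k,u,a)$**, with level $k\ge1$, level-$k$ region $u$ and center $a$.
>
> *When offered a segment $\sigma\in u$ at its start:*
> 1. Go through this search's chains, in the order in which their originating segments started. If a chain's running search has a region containing $\sigma$, offer it $\sigma$. Stop as soon as $\sigma$ is taken.
> 2. If $\sigma$ is still free, take it with probability $1/B$. In that case, probe a uniform element of $\{a-r^k,\dots,a+r^k\}$, clipped to $[K]$.
>
> *When a probe from step 2, of action $a'$ on segment $\sigma$, reports a hit:*
>
> 3. Start a *chain*. It runs $\mathrm{Search}(j,u_j(\sigma),a')$ for $j=1,\dots,k-1$, each beginning when the previous one completes.
>
> *When this search and its descendants have reported $r^k$ hits in total:*
>
> 4. The search *completes*, and it and all its descendants stop.

The challenger offers every segment to one root search of level $H$ and center $1$. It follows the baseline on all segments that are not taken. Our algorithm is the combination of such challengers given by Lemma 1.

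**Theorem 1.** *For every fixed sequence of contexts and losses, and every $\pi$ with $V(\pi)\le K$, the algorithm satisfies*
$$
\operatorname{Reg}(\pi)\le3r^{84}\sqrt{KT}=\sqrt{KT}\,e^{O(\sqrt{\log(KCT)})}.
$$

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $K$, all $C\ge K$ and all $T\ge K^2$. For every algorithm there are an instance and a nondecreasing policy $\pi$ with*
$$
\operatorname{Reg}(\pi)\ge\sqrt{KT}\,e^{c\sqrt{\log K}}.
$$
*This remains true if the contexts are i.i.d. from a known distribution and each $\ell_t$ is a function of $c_t$ fixed in advance.*

**Computational efficiency.** A challenger creates $O(r^H)=O(rK)$ searches, by the count in Appendix B.4. The amortized time per round is thus $Ke^{O(\sqrt{\log(KCT)})}$. The constants are far too large for practical use.

### 3.2 Analysis overview

The upper bound rests on three lemmas, proved in Appendix B. The first says that hits yield gain and that a large advantage yields a hit.

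**Lemma 2.** *On a segment of $n$ rounds, a probe has expected gain at least $\mathbb P(\mathrm{hit})/(4\eta)-11\eta n$. If its action has advantage at least $2\ln(1/\eta)/\eta$ on the segment, it hits with probability at least $1/2$.*

The second extracts a well-spread set of opportunities from an arbitrary sequence.

**Lemma 3.** *Suppose $V(\pi)\le K$ and $G(\pi)\ge r^{H+33}/\eta$. For some epoch length and profile, there is a set of at least $r^{H+22}$ segments, called live, with these properties:*

- *(a) On the block of a live segment, $\pi$ is a constant, called the target. The target has advantage at least $r^2/\eta$ on the segment.*
- *(b) Targets of live segments in one level-$j$ region differ by at most $r^j$.*
- *(c) A level-$j$ region contains at most $r^{j+26}$ live segments.*
- *(d) At most $r^{H-j+4}$ level-$j$ regions contain a live segment.*

The third is where the waiting time doubles with each level.

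**Lemma 4.** *In the situation of Lemma 3, the root search completes with probability at least $1/2$.*

Together they give Lemma 1's hypothesis with $\gamma=r^{-41}$ and $E=2\sqrt{KT}$.

### 3.3 The hard instance

Fix a depth $h\ge1$, and put $R=256^h$ and $n=R^h=2^{8h^2}$. A *box of height $k$* is an $R^k\times R^k$ array of cells, whose columns are contexts. For $k\ge1$ it splits into $R^2$ children of height $k-1$. Child $(j,i)$ lies in the $j$-th group of columns and the $i$-th band of rows.

A *core* of a height-zero box is a sign. A core of a higher box is a tuple $\theta=(i,\theta_1,\dots,\theta_R)$, where $i\in[R]$ is a band and $\theta_j$ is a core of child $(j,i)$. Unrolling the definition, a core selects one cell and one sign in each column.

Given a core $\theta$, we define a random *field*, which assigns a sign to every cell in each of $2^k$ time windows.

- At height zero, the field is the sign $\theta$.
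- At height $k\ge1$, generate the two halves of the windows independently. In each half, child $(j,i)$ of the selected band receives a field with core $\theta_j$. Every other child receives a field with a fresh uniform core. All these fields are independent given $\theta$.

Cells selected by $\theta$ carry their selected sign in every window.

The *sign game* has $C_0$ contexts, where $C_0$ is a multiple of $n$. It places $C_0/n$ independent boxes of height $h$, with uniform cores, side by side. Each of the $2^h$ windows lasts $sC_0$ rounds, and contexts are i.i.d. uniform. In each round the learner picks a cell in the current column and a number $\phi\in[-1,1]$. If that cell currently has sign $\xi$, the learner earns $\phi\xi$. It observes only a fresh bit of mean $\frac12+\Delta\xi$, where $\Delta=(128s)^{-1/2}$. Following the cores earns $1$ per round.

**Lemma 5.** *In every round of the sign game, every learner earns at most $1/2$ in expectation.*

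The proof is in Appendix C.

We now arrange the cells so that cores become monotone policies. Number columns and rows from zero, and let $z(c)$ be the selected row of column $c$. For $c\ge1$, let $d_c$ be the largest power of $R$ that divides $c$ and is at most $n$.

If $d_c<n$, the selected cells of columns $c-1$ and $c$ lie in the selected band of one box with $Rd_c$ columns. Hence $|z(c)-z(c-1)|<d_c$, and this also holds when $d_c=n$.

Put $o_c=\sum_{c'=1}^cd_{c'}\le(h+1)c$. Give cell $(c,z)$ the *position* $o_c+z$, which is less than $M:=(h+2)C_0$. The selected positions $p(c)=o_c+z(c)$ satisfy
$$
1\le p(c)-p(c-1)\le2d_c-1.\tag{1}
$$
For a horizon $T\ge2^hC_0$, take $s=\lfloor T/(2^hC_0)\rfloor$. The game lasts $T'=2^hsC_0\ge T/2$ rounds, and
$$
\Delta T'/2\ge\sqrt{2^hC_0T}/32.\tag{2}
$$

*Proof of Theorem 2.* Take the largest $h$ with $2(h+2)n\le K$, and then the largest multiple $C_0$ of $n$ with $2M\le K$. Thus $h=\Theta(\sqrt{\log K})$ and $C_0\ge K/(4h+8)$.

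Suppose a cell of the current context has position $p$ and sign $\xi$. Give actions $2p+1$ and $2p+2$ Bernoulli losses of means $\frac12-\Delta\xi$ and $\frac12+\Delta\xi$. All other actions have fair Bernoulli losses. After round $T'$ all losses are zero.

A bandit algorithm for this instance is a learner for the sign game. By (1), following the cores is a nondecreasing policy. Lemma 5 and (2) show that the regret, averaged over the instance, is at least $\sqrt{2^hC_0T}/32$. Some realization of the cores and loss functions attains this bound. ∎

## 4 Applications

### 4.1 Bidding in first-price auctions with arbitrary values

An oblivious adversary fixes values $v_t\in[0,1]$ and highest competing bids $m_t\in[0,1]$. The bidder sees $v_t$, bids $b_t\in[0,1]$, and earns $(v_t-b_t)\mathbb I(b_t\ge m_t)$. She observes only whether she won. Following Han et al. (2020), regret is measured against the best $1$-Lipschitz map $\beta:[0,1]\to[0,1]$ from values to bids.

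**Corollary 1.** *The minimax regret is $T^{2/3}e^{\Theta(\sqrt{\log T})}$. The lower bound holds even for i.i.d. values from a known distribution, with each $m_t$ a function of $v_t$ fixed in advance.*

*Proof. Upper bound.* Let $K=C=\lceil T^{1/3}\rceil$. Use the context $c=\max\{1,\lceil Kv\rceil\}$, and let action $a$ bid $\min\{a/K,v\}$. Its loss is one minus its utility, which lies in $[0,1]$ and is observed.

Define $\pi(c)=\min\{K,\lceil K\beta(c/K)\rceil+1\}$. Then $V(\pi)\le K$ and $\beta(v)\le\pi(c)/K\le\beta(v)+3/K$. Whenever $\beta$ has positive utility, $\pi$ also wins and pays at most $3/K$ more. The utility of $\pi$ is never negative. Theorem 1 now gives the bound.

*Lower bound.* For large $T$, take $h=\lfloor\sqrt{\log_2T}/6\rfloor$. Let $C_0$ be the largest multiple of $n$ with $128(h+2)^22^hC_0^3\le T$. It is positive because $n\le T^{2/9}$. Set $w=1/(8M)$. Then $s\ge128M^2$, so $\Delta\le w/16$.

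Give context $c$ the value $v(c)=\frac34+2wo_c\le1$. For each of its cells, with position $p$ and current sign $\xi$, define
$$
f(b)=\tfrac{\Delta}{4}\,\xi\sin(2\pi b/w)\qquad\text{for }b\in[pw,(p+1)w].
$$
Set $f=0$ elsewhere. Draw the competing bid from the distribution function
$$
F(b)=\frac{1/4+f(b)}{v(c)-b}\qquad(0\le b\le1/8),
$$
with the remaining mass at $1$. Since $|f'|\le1/8$ and $|f|<1/8$, the function $F$ is increasing with values in $[0,1]$. A bid $b\le1/8$ has expected utility $\frac14+f(b)$, and any larger bid has expected utility at most $\frac14$. After round $T'$, set $m_t=1$.

A bid in a cell's interval corresponds to choosing that cell with $\phi=\sin(2\pi b/w)$. Its feedback can be simulated from the sign game's bit $X$ by declaring a win with probability
$$
\frac{1+\phi(X-1/2)}{4(v(c)-b)}\in[0,1].
$$
Other bids give no information. By Lemma 5, the bidder's expected utility is at most $\frac14+\frac\Delta8$ in each of the first $T'$ rounds.

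Now bid $(p(c)+\frac14)w$ when the selected sign is positive, and $(p(c)+\frac34)w$ otherwise. This earns $\frac14+\frac\Delta4$ per round. By (1), consecutive bids differ by at most $2d_cw=v(c)-v(c-1)$, so they extend to a $1$-Lipschitz policy. By (2), the regret is at least
$$
\sqrt{2^hC_0T}/128=\Omega\big(T^{2/3}(2^h/h)^{1/3}\big).\qquad∎
$$

### 4.2 Sleeping bandits with correlated availabilities

Here the context is the set of awake arms, and the learner must play one of them. A *ranking* plays its highest awake arm. We assume that the pairs (awake set, loss vector) are i.i.d., but allow dependence within a pair. EXP4 has regret $O(K\sqrt{T\log K})$ against all rankings.

**Theorem 3.** *For large $K$ and $T\ge K^2$, every algorithm has regret at least $K\sqrt T\,e^{-O(\sqrt{\log K})}$ against some ranking on some such instance.*

The proof combines a planted parity with the fact that rankings can express disjunctions (Kanade and Steinke, 2014).

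*Proof.* The notation of this proof is local to it. Put
$$
k=\lceil\sqrt{\log_2K}\rceil,\quad M=\lfloor K/2\rfloor,\quad d=\lfloor K/(2k)\rfloor,\quad\rho=2^{-3k},\quad n=\lceil2^{k+3}T/M\rceil,\quad\Delta^2=\frac{\rho^2d}{16n}.
$$
Since $n\ge d$, we have $\Delta\le1/4$.

There are $M$ arms that are always awake, and $k$ further groups of $d$ arms. In each round, one uniform arm $c_g$ of each group $g$ is awake. Draw $i\in[M]$ and $x\in\{\pm1\}^{k\times d}$ uniformly. All losses are fair bits, except that arm $i$ has mean $\frac12-\Delta\chi_c(x)$, where $\chi_c(x)=\prod_gx_{g,c_g}$.

Rank the group arms with sign $-1$ first and arm $i$ next. On average over $x$, this ranking has total loss $T/2-2^{-k}\Delta T$.

Let $P_i$ be the law given $i$, and let $P_0$ be the law when all losses are fair. We compare them on the game stopped at the $n$-th pull of arm $i$. Let $q_t(c)$ be the posterior mean of $\chi_c(x)$ given the stopped history before round $t$. The chain rule gives
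$$
\mathrm{KL}(P_i\|P_0)\le4\Delta^2\sum_t\mathbb E_i\,q_t(c_t)^2.
$$
Let $x'$ be a fresh posterior sample. Since $c_t$ is uniform and independent of the past,
$$
\mathbb E_i\,q_t(c_t)^2=\mathbb E_i\prod_g\frac{\langle x_g,x'_g\rangle}{d}\le\rho^k+P_i(\mathcal O),
$$
where $\mathcal O$ is the event that $|\langle x_g,x'_g\rangle|>\rho d$ for some $g$.

Under $P_0$, generate $x'$ from the history by the same rule. It is then independent of $x$, so Hoeffding's inequality gives $P_0(\mathcal O)\le2ke^{-\rho^2d/2}$. The likelihood ratio of the joint laws of $x$, the history and $x'$ has second moment at most $(1+4\Delta^2)^n\le e^{\rho^2d/4}$. By Cauchy–Schwarz, $P_i(\mathcal O)\le\sqrt{2k}\,e^{-\rho^2d/8}$.

We have $4\Delta^2T\le K^2$, $\rho^k\le K^{-3}$ and $\rho^2d=K^{1-o(1)}$. Hence the divergence is at most $2/K$, and the total variation is at most $K^{-1/2}$.

Under $P_0$, a uniformly chosen arm $i$ is pulled $n$ times with probability at most $T/(Mn)\le2^{-k-3}$. The expected number of pulls of the planted arm is therefore at most
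$$
n+T(2^{-k-3}+K^{-1/2})\le2^{-k-1}T.
$$
Each such pull saves at most $\Delta$ in expected loss. The regret is thus at least $2^{-k-1}\Delta T=2^{-O(k)}K\sqrt T$. ∎

## 5 Conclusion

Cross-learning is worth a factor $e^{\Theta(\sqrt{\log T})}$ in first-price auctions and a factor $K^{1/2-o(1)}$ in sleeping bandits. We have not determined the constant in the first exponent, and our upper bound concerns expected regret against oblivious adversaries. The auction lower bound uses an environment that changes over time. It leaves open the subpolynomial factor when the pairs $(v_t,m_t)$ are i.i.d.

## Appendix A. Auxiliary lemmas

A *sampler* makes a bounded number of adaptive queries to an environment. Its transcript contains its random seed, its queries and their answers. We write $Q$ for its number of queries. The first lemma and its proof are due to Jayram (2009), restated for samplers.

**Lemma 6.** *Suppose an environment has independent components $1,\dots,m$, each with a default law and an alternative law, and each query addresses one component. Let $P_A$ be the transcript law when exactly the components in $A$ have their alternative law. Then*
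$$
\operatorname{hel}(P_\emptyset,P_{[m]})\le4\sum_i\operatorname{hel}(P_\emptyset,P_{\{i\}}).
$$

*Proof.* The transcript density factors over components. For disjoint $A$ and $A'$ we therefore have $P_AP_{A'}=P_\emptyset P_{A\cup A'}$ pointwise, and so $\operatorname{hel}(P_A,P_{A'})=\operatorname{hel}(P_\emptyset,P_{A\cup A'})$.

Given disjoint sets $A_1,\dots,A_t$ with $t$ even, put $g_i=\sqrt{P_{A_i}}-\sqrt{P_\emptyset}$. Then $\sum_{i<j}\|g_i-g_j\|^2\le t\sum_i\|g_i\|^2$. A uniform perfect matching contains each pair with probability $1/(t-1)$. Merging the sets along some matching thus multiplies $\sum_i\operatorname{hel}(P_\emptyset,P_{A_i})$ by at most $t/(t-1)$.

Pad $m$ to a power of two and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**Lemma 7.** *Let $P_\theta$ be the transcript law in an environment with random parameter $\theta$. Let $\bar P=\mathbb E_\theta P_\theta$, and let $P_*$ be the law in a reference environment. If every sampler satisfies $\mathbb E_\theta\operatorname{hel}(P_\theta,P_*)\le\kappa\,\mathbb E_*Q$, then every sampler satisfies $\mathbb E_\theta\operatorname{hel}(P_\theta,\bar P)\le24\kappa\,\bar{\mathbb E}Q$.*

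*Proof.* Stop the sampler after $q=\lfloor1/(4\kappa)\rfloor$ queries, and use primes for the stopped sampler. By convexity, $\operatorname{hel}(\bar P',P_*')\le\kappa\mathbb E_*Q'$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$, applied to densities, gives
$$
\mathbb E_*Q'\le2\bar{\mathbb E}Q'+2q\kappa\,\mathbb E_*Q'.
$$
Thus $\mathbb E_*Q'\le4\bar{\mathbb E}Q$. The triangle inequality then gives $\mathbb E_\theta\operatorname{hel}(P'_\theta,\bar P')\le16\kappa\bar{\mathbb E}Q$.

Removing the stopping rule adds at most $P_\theta(Q>q)+\bar P(Q>q)$. By Markov's inequality, the average of this over $\theta$ is at most $2\bar{\mathbb E}Q/(q+1)\le8\kappa\bar{\mathbb E}Q$. ∎

## Appendix B. Detailed proof of Theorem 1

### B.1 Proof of Lemma 1

Choose probabilities $w_k\propto(1-\gamma)^{-k}$ for $k\in[N]$, and put $w_0=(1-\gamma)w_1\le(1-\gamma)^N\le1/T$. Give each copy an independent seed and its own history.

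In round $t$, set $a_t^0=1$. For $k=1,\dots,N$, let $a_t^k$ be the action that copy $k$ would play next on input $(c_t,a_t^{k-1})$. Draw $I_t\sim(w_1,\dots,w_N)$ independently and play $a_t^{I_t}$. Append the round to the history of copy $I_t$ only.

Condition on the whole sequence $(I_t)$ and on the seeds of copies $1,\dots,k-1$. Copy $k$ then faces a fixed sequence, so its guarantee applies to the rounds with $I_t=k$.

Let $L_k=\mathbb E\sum_t(\ell_t(a_t^k)-\ell_t(\pi(c_t)))$. Since $I_t$ is independent of the recommendations in round $t$, taking expectations gives
$$
w_k(L_{k-1}-L_k)\ge\gamma w_kL_{k-1}-E.
$$
Equivalently, $w_kL_k\le w_{k-1}L_{k-1}+E$. As $w_0L_0\le1$, we obtain $\operatorname{Reg}(\pi)=\sum_{k=1}^Nw_kL_k\le N(1+NE)$. ∎

### B.2 Proof of Lemma 2

The probe is a variant of algorithms that favor one baseline (Even-Dar et al., 2008; Lattimore, 2015). Write $\delta_t=\ell_t(\bar a_t)-\ell_t(a)$, and let $x'$ be the updated value of $x$. Before a hit, conditionally on the past,
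$$
|y|\le1,\qquad\mathbb Ey=x\delta_t,\qquad\mathbb Ey^2\le2x.
$$
The expected gain of the round is $x\delta_t$.

The maximum in the update matters only if $x<3\eta$ and the probe chooses $a$. It then adds at most $\eta$. Hence $\mathbb E[x'-x]\le\eta x\delta_t+11\eta^2$. The total increase of $x$ is nonnegative, and it is at least $1/4$ after a hit. Summing proves the first claim.

For the second claim, put $U=(\eta y+8\eta^2)/x\ge-1/2$. Since $x\ge2\eta$ and $\eta\le1/16$,
$$
\mathbb EU=\eta\delta_t+\frac{8\eta^2}{x},\qquad\mathbb EU^2\le\frac{4\eta^2}{x}+\frac{128\eta^4}{x^2}\le\frac{8\eta^2}{x}.
$$
Using $\ln(1+U)\ge U-U^2$, we get $\mathbb E\ln(x'/x)\ge\eta\delta_t$.

Consider the deterministic time at which the partial sum of the $\delta_t$ is smallest, allowing the empty sum. Condition on no hit by then. From that time on, all partial sums are nonnegative, and the last is at least $2\ln(1/\eta)/\eta$. Since $2\eta\le x\le1$ throughout, optional stopping gives $\ln(1/\eta)\ge2\ln(1/\eta)\,\mathbb P(\text{no hit})$. ∎

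### B.3 Proof of Lemma 3

Extend $\pi$ to $[r^D]$ by repeating its last value. Let $\mathcal I_0$ consist of the maximal $r$-adic intervals on which $\pi$ is constant. For $1\le j\le H$, let $\mathcal I_j$ consist of the maximal $r$-adic intervals on which its variation is at most $r^j$. These partitions are nested, and $\mathcal I_H$ has one member. For $j\le i$,
$$
\text{each member of }\mathcal I_i\text{ contains at most }Dr^{i-j+1}\text{ members of }\mathcal I_j.\tag{3}
$$
Indeed, a strictly contained member is one of the $r$ children of an interval with variation at least $r^j$. There are at most $r^{i-j}$ such intervals at each of $D$ lengths.

**Finding candidates.** For each $I\in\mathcal I_0$, consider the rounds with context in $I$. Cut them greedily, in time order, into pieces on which $\pi$ has advantage in $[r^4/\eta,2r^4/\eta]$. The remainder has advantage below $r^4/\eta$. By (3), the total number of pieces is at least $r^{H+29}/2-r^{H+2}\ge r^{H+28}$.

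The time span of a piece is a disjoint union of at most $2rD\le r^2$ intervals that are $r$-adic. On one of them the piece has advantage at least $r^2/\eta$. There are at most $(D+1)^2\le r^2$ possibilities for the lengths of $I$ and of this time interval. So, for some block length and epoch length, we can select exactly $r^{H+26}$ segments satisfying (a). Call them candidates.

**Choosing the profile.** For a candidate $\sigma$, let $I_j\in\mathcal I_j$ contain its block, and let $J_H=[r^D]$. For $j=H-1,\dots,0$, let $J_j\subseteq J_{j+1}$ be the largest $r$-adic interval around the start of $\sigma$ such that $I_j\times J_j$ contains at most $r^{j+26}$ candidates. Here a candidate is located by its block and its start. Such an interval exists because at most one segment starts in any round.

The lengths of these intervals form a profile. Some profile is shared by at least $r^{H+22}$ candidates, and we declare these live. Under that profile, $u_j(\sigma)$ is given by $I_j\times J_j$. This proves (b) and (c).

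For (d), given $I_j\times J_j$, let $i\ge j$ be the largest index with $J_i=J_j$. If $i<H$, then $I_i$ times the parent of $J_i$ contains more than $r^{i+26}$ candidates. For each length of the parent, these rectangles are disjoint. Thus there are at most $Dr^{H-i+1}$ possibilities for $(I_i,J_i)$, and this also holds for $i=H$. Summing over $i$ and using (3) gives at most $(D+1)D^2r^{H-j+2}\le r^{H-j+4}$ regions. ∎

### B.4 Proof of Lemma 4

Since $r^{H+33}/\eta\le G(\pi)\le T$, we have $2\ln(1/\eta)\le r^2$. By Lemma 2, probing the target of a live segment hits with probability at least $1/2$.

Consider only regions containing a live segment. Put $F(u)=1$ at level zero. At level $k\ge1$, summing over the children $u'$ of $u$, put
$$
Z(u)=26Br^{k+1}+\sum_{u'}F(u'),\qquad F(u)=Z(u)+\sum_{u'}F(u').\tag{4}
$$

**Claim.** *Suppose $a$ is within $r^k$ of every live target in $u$. Offer a fresh $\mathrm{Search}(k,u,a)$ a fixed sequence of segments containing at least $Z(u)$ live ones. With probability at least $1-1/(2D)$, it completes before the time $\tau$ at which the $Z(u)$-th live one starts.*

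The claim implies the lemma. Indeed, unrolling (4) and using (d) gives
$$
Z(\text{root})\le\sum_{j=0}^H2^{H-j}\cdot r^{H-j+4}\cdot26Br^{j+1}\le52Br^{H+6}\le r^{H+22}.
$$

We prove the claim by induction on $k$. For the analysis, disable step 4 for the given search, but not for its descendants. *Failure* means that fewer than $r^k$ hits are reported before $\tau$. Let $S$ be the set of offered live segments that start before $\tau$, so $|S|=Z(u)-1$.

**Step 1: most segments leave enough time for a chain.** Fix $S'\subseteq S$. For $\sigma\in S'$, let $t_0(\sigma)$ be the reporting time of its epoch. For $j\ge1$, let $t_j(\sigma)$ be the start of the $Z(u_j(\sigma))$-th member of $S'\cap u_j(\sigma)$ that starts after $t_{j-1}(\sigma)$, or $\infty$ if there is none. Call $\sigma$ *good for $S'$* if $\sigma\in S'$ and $t_{k-1}(\sigma)<\tau$. Enlarging $S'$ preserves goodness.

For any level-$j$ region $u'$ and any time $t$, at most $F(u')$ members of $S'\cap u'$ start before $t$ and have $t_j\ge t$. For $j=0$ this holds because a block has only one segment per epoch.

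For $j\ge1$, the statement is trivial if fewer than $Z(u')$ members start before $t$. Otherwise, let $t'$ be the start of the $Z(u')$-th last of them. Any member with $t_{j-1}<t'$ has $t_j<t$. So each member being counted either starts in $[t',t)$, or starts before $t'$ and has $t_{j-1}\ge t'$. There are at most $Z(u')$ of the first kind. Induction on $j$ bounds the second kind by the sum of $F$ over the children of $u'$. The total is $F(u')$.

Applying this to the children of $u$ at time $\tau$ shows that the number of segments good for $S'$ is at least
$$
26Br^{k+1}-1-|S\setminus S'|.\tag{5}
$$

**Step 2: on failure, few live segments are taken.** Each level-one descendant is started by a distinct hit. For $j\ge2$, each level-$j$ descendant is started by the completion of a distinct level-$(j-1)$ search. Searches of the same level have disjoint sets of hits. On failure, there are therefore at most $r^{k-j+1}$ level-$j$ descendants before $\tau$.

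Let each search draw, on creation, its $1/B$-coin for every segment in its region. By (c), a level-$j$ search has at most $r^{j+26}/B$ heads on live segments, in conditional expectation. Count these heads for the given search and, for each $j<k$, for its first $r^{k-j+1}$ level-$j$ descendants. The expected count is at most $Dr^{k+27}/B$.

On failure, this count bounds the number of members of $S$ that are taken. By Markov's inequality, failure with more than $Br^{k+1}$ members taken has probability at most $Dr^{26}/B^2\le1/(4D)$.

**Step 3: good segments produce complete chains.** Attach to each offered segment $\sigma$ an independent seed. It contains the given search's coin and action for $\sigma$, the randomness of that probe, and all randomness of the resulting chain. Reveal these seeds in order of start time.

Earlier chains receive every offer first, so their entire behavior is unaffected by later seeds. The seeds preceding $\sigma$ thus determine which segments are taken on their behalf, including future segments. Let $S_\sigma$ consist of the remaining members of $S$. Call $\sigma$ a *trial* if it is good for $S_\sigma$. This is determined before its own seed is revealed.

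At a trial, the search takes $\sigma$, selects its target and hits with conditional probability at least $1/(6Br^k)$. By (b), every search in the resulting chain has a center satisfying the claim's hypothesis. Each is offered all subsequent segments of its region that earlier chains leave free, and this sequence is fixed under our conditioning.

By induction, a level-$j$ search of this chain that is created by time $t_{j-1}(\sigma)$ completes before $t_j(\sigma)$, except with probability $1/(2D)$. A union bound over $j<k$ shows that each trial supplies at least $r^{k-1}$ hits before $\tau$ with conditional probability at least $1/(12Br^k)$. For $k=1$, the initial hit suffices.

Any $r$ such successes exclude failure. Successes among the first $24Br^{k+1}$ trials dominate a binomial variable of mean $2r$. By the Chernoff bound, failure with at least this many trials has probability at most $e^{-r/4}\le1/(4D)$.

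Finally, let $S'$ consist of the members of $S$ that nobody takes. Then $S'\subseteq S_\sigma$ for every $\sigma$. If at most $Br^{k+1}$ members are taken, (5) gives at least $24Br^{k+1}$ trials. Steps 2 and 3 therefore bound the probability of failure by $1/(2D)$. ∎

### B.5 Combining the pieces

Summing Lemma 2 over segments, the challenger's expected gain is at least
$$
\mathbb E\left[\frac{\#\text{hits}}{4\eta}\right]-\sqrt{KT}.
$$

Suppose first that $G(\pi)\ge r^{H+33}/\eta_0$. Since $G(\pi)\le T\le r^D$, some rate in the grid satisfies $r^{H+33}/\eta\le G(\pi)<r^{H+34}/\eta$. With probability at least $r^{-6}$, the challenger guesses this rate together with the epoch length and profile of Lemma 3. By Lemma 4, it then obtains $r^H$ hits with probability at least $1/2$. The expectation above is therefore at least $G(\pi)/(8r^{40})\ge r^{-41}G(\pi)$.

Otherwise, $r^H\le rK$ gives $r^{-41}G(\pi)\le\sqrt{KT}$. In both cases the expected gain is at least $r^{-41}G(\pi)-2\sqrt{KT}$. Lemma 1, with $N\le r^{42}$, proves Theorem 1. ∎

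## Appendix C. Proof of Lemma 5

### C.1 One box reveals little about its core

Consider one box of height $k$ with a uniform core $\theta$. A query names a cell and a window, and returns a bit as in the sign game. Let $P_\theta$ be the transcript law given $\theta$, and let $\bar P$ be its average.

**Lemma 8.** *Every sampler satisfies $\mathbb E_\theta\operatorname{hel}(P_\theta,\bar P)\le\kappa_k\bar{\mathbb E}Q$, where $\kappa_k=8\Delta^2(96/R)^k$.*

*Proof.* For $k=0$, one query contributes at most $16\Delta^2$ to $\mathrm{KL}(P_\theta\|P_{-\theta})$. Convexity gives $\operatorname{hel}(P_\theta,\bar P)\le\frac12\operatorname{hel}(P_\theta,P_{-\theta})$, which proves this case.

For $k\ge1$, regard each child in each half of the windows as a component. In the reference environment $P_*$, all $2R^2$ components have independent uniform cores. Given $\theta=(i,\theta_1,\dots,\theta_R)$, the components are still independent, and only the $2R$ components in band $i$ have a different law.

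Apply Lemma 6 to these $2R$ components. To each resulting term apply the induction hypothesis, treating the other components as part of the sampler's seed. Averaging over $\theta_1,\dots,\theta_R$ gives the bound $4\kappa_{k-1}\mathbb E_*[\text{number of queries in band }i]$.

The reference environment does not depend on $i$. Averaging over $i$ therefore gives
$$
\mathbb E_\theta\operatorname{hel}(P_\theta,P_*)\le\frac{4\kappa_{k-1}}R\,\mathbb E_*Q.
$$
Lemma 7 completes the induction. ∎

### C.2 The second half is almost a fresh game

Define *game $k$* as follows. There are $R^k$ contexts and $2^k$ windows of $sC_0$ rounds. In each round, each context is the one that arrives with probability $1/C_0$. With the remaining probability, the round is idle. Finitely many independent boxes of height $k$, with uniform cores, share these contexts as their columns. The learner may choose a cell of the current column in any of them.

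Let $g_k$ be the supremum of the expected earning in round $t$ given $c_t=c$. The supremum is over $t$, $c$, the number of boxes and the learner. Independent boxes on other contexts can be simulated, so it suffices to prove $g_h\le1/2$.

**Game zero.** The expected number of observations before round $t$ is at most $s$. Comparing them with fair bits shows that their mutual information with the signs is at most $4\Delta^2s$. The signs are independent under the posterior. By Pinsker's inequality, the expected sum of their squared posterior means is at most $8\Delta^2s=1/16$. Hence $g_0\le1/4$.

**Game $k\ge1$.** Let $c$ lie in column group $j$. During the first half, all children have independent fields with uniform cores, and these fields are independent of the selected bands. If $t$ is in the first half, the learner is playing game $k-1$ on group $j$, with the other groups simulated. It earns at most $g_{k-1}$.

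Suppose $t$ is in the second half. Define:

- $X$, the transcript of the first half;
- $\Theta$, the cores of the selected children in group $j$, one from each box;
- $W$, the selected bands and the cores of all other selected children.

The second half is generated from $(X,W,\Theta)$ and fresh randomness. If $\Theta$ were independent of $(X,W)$, the second half on group $j$ would again be game $k-1$. Earnings lie in $[-1,1]$, so the expected earning is at most
$$
g_{k-1}+2\sqrt{\mathbb E\operatorname{hel}(P_{X\mid W,\Theta},P_{X\mid W})}.
$$

Given $W$, the children's first-half fields are independent. Conditioning further on $\Theta$ changes only the selected children in group $j$. By Lemmas 6 and 8, the expectation under the square root is at most $4\kappa_{k-1}$ times the expected number of first-half queries to these children.

Group $j$ receives $(2R)^{k-1}s$ first-half queries in expectation. The selected bands are uniform and independent of $X$, so each query addresses a selected child with probability $1/R$. The expectation under the square root is thus at most
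$$
\frac{4\kappa_{k-1}(2R)^{k-1}s}{R}=\frac{192^{k-1}}{4R}.
$$
With $R=256^h$, we conclude that
$$
g_h\le\frac14+\sum_{k=1}^h\sqrt{\frac{192^{k-1}}{256^h}}\le\frac14+\frac1{\sqrt{192}-1}<\frac12.\qquad∎
$$
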